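\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\QQ{{\mathbb Q}}
\def\cH{{\mathcal H}}
\def\cL{{\mathcal L}}
\def\cO{{\mathcal O}}
\def\Cost{{\mathcal C}_{\mathcal N}}
\def\diag{{\rm diag}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Minimal depth of Deep Learning networks]
{Minimal depth of Deep Learning networks with zero $\cL^2$ cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how many hidden layers an underparametrized ReLU network needs in order to attain zero $\cL^2$ cost on $Q$ classes of training inputs, uniformly in the sample size $N$. Chen and Mu\~noz Ewald constructed such global minimizers with $L\geq Q$ hidden layers, first for clustered and later for sequentially separable inputs. We show that two hidden layers of width $Q$ suffice for these inputs, and that one does not. For the larger family of all linearly separable inputs, we construct degenerate global minimizers of width $Q$, with weight matrices of full rank, using at most $2\lceil\log_2\log_2Q\rceil+6$ hidden layers. We prove that $\log_2\log_2Q-1$ hidden layers are necessary, even to make the infimum of the cost vanish. For inputs in $\R^Q$ whose classes merely have disjoint convex hulls, no depth independent of $N$ suffices at width $Q\geq5$. Such a depth does exist at width $Q+1$, and at width $2Q$ its optimal order is $Q$.
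\end{abstract}

\maketitle

\section{Introduction}

A Deep Learning (DL) network of fixed size can fit arbitrarily many training inputs only if these have some geometric structure. This raises the question of which structure is sufficient, and how it determines the required number of layers.

Chen and Mu\~noz Ewald \cite{CE1} considered $Q$ classes of inputs in $\R^Q$, and ReLU networks with $L$ hidden layers of width $Q$ and invertible weight matrices. Their main theorem gives a degenerate global minimum with zero $\cL^2$ cost if $L\geq Q$ and the classes form small clusters obeying a cone condition. Each layer of their network collapses one class to a point. In \cite{CE2}, they extended the construction to sequentially linearly separable inputs in $\R^M$, $M\geq Q$, again with $Q$ hidden layers. For two classes separated by a polyhedral cone or a simplex, two hidden layers are used in \cite{Ew}. Results for unstructured data, such as \cite{HL,YY}, need networks which grow with $N$.

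The goal of this paper is to find the least depth that works for every $N$, in the architecture of \cite{CE1}. For three increasingly general types of inputs, we obtain the following answer.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
Training inputs & Least number of hidden layers\\ \hline
clustered, or sequentially separable & $2$\\
linearly separable & $\Theta(\log\log Q)$\\
pairwise separable, $Q\geq5$ & $\infty$
\end{tabular}
\end{center}
The first line replaces the depth $Q$ of \cite{CE1,CE2} by the optimal constant. The second line covers all data that some multiclass linear classifier labels correctly, for instance clusters contained in disjoint balls. The third line shows that this hypothesis cannot be relaxed to disjointness of the convex hulls of the classes. That obstruction disappears when one neuron is added to each layer.

Several ideas in the proofs come from earlier work. Sums of ramp functions which vanish on one class are used to separate data in \cite{ABB,Ew}. Tournaments with doubly exponentially growing groups, and the matching adversary argument based on Tur\'an's theorem, are due to L.~Valiant \cite{Val}. Safran, Reichman and P.~Valiant \cite{SRV} used such tournaments to approximate the maximum of $Q$ numbers in $L^2$, with width $O(Q)$ and depth $O(\log\log Q)$. Safran \cite{Saf} used Tur\'an's theorem layer by layer to prove a lower bound for networks computing the maximum exactly on a cube.

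Our upper bound adapts the tournament so that it returns the label exactly, within width exactly $Q$. For the lower bounds, \cite{Saf} does not apply, since the network is constrained only at finitely many points, and only approximately. We therefore pass to limits of the activation hyperplanes along sequences of networks with possibly unbounded weights. At width $Q$, we follow the region where all neurons are active, as do Hanin and Sellke \cite{HS}. The obstructions for narrow networks in \cite{HS,RL} are topological, whereas ours occurs for convex classes.

\section{Definition of the Model and Main Results}

We use the notation of \cite{CE1} where possible. Let $Q\geq2$, fix linearly independent outputs $y_1,\dots,y_Q\in\R^Q$, and set $Y:=[y_1\cdots y_Q]$. We write $e_i$ for the standard basis vectors, and $u_n:=(1,\dots,1)^T\in\R^n$.

\subsection{Training inputs}
The $j$-th class consists of $N_j\geq1$ inputs $x_{0,j,i}\in\R^M$, with mean $\overline{x_{0,j}}$ and convex hull $K_j$. We set $N:=\sum_jN_j$ and $\delta:=\max_{j,i}|x_{0,j,i}-\overline{x_{0,j}}|$.

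\begin{definition}
Nonempty compact sets $K_1,\dots,K_Q$ in a Euclidean space are called
\begin{itemize}
\item {\em sequentially separable} if, after relabeling, there are affine functions $h_1,\dots,h_{Q-1}$ with $h_j>0$ on $K_j$, and $h_j<0$ on $K_k$ for all $k>j$;
\item {\em linearly separable} if there are affine functions $s_1,\dots,s_Q$ with $s_j>s_k$ on $K_j$ for all $k\neq j$;
\item {\em pairwise separable} if there are affine functions $h_{jk}=-h_{kj}$ with $h_{jk}>0$ on $K_j$ for all $k\neq j$.
\end{itemize}
\end{definition}

These properties hold for the classes if and only if they hold for their convex hulls. Each implies the next: take $s_j=-\sum_{i<j}\epsilon^ih_i$ with $\epsilon>0$ small, respectively $h_{jk}=s_j-s_k$.

The first notion is modeled on \cite{CE2}, and includes the data of \cite{CE1}. Indeed, the hypotheses there give $\delta>0$ and unit vectors $f_j$ such that the balls $B_{4\delta}(\overline{x_{0,k}})$, $k\neq j$, lie in a cone with apex $\overline{x_{0,j}}$, axis $f_j$, and opening angle less than $\pi$. Hence
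\[
h_j(x):=2\delta-f_j\cdot(x-\overline{x_{0,j}})
\]
is at least $\delta$ on $K_j$, and at most $-\delta$ on every other class.

The inputs are linearly separable whenever each of them is strictly closer to its own class mean than to any other; take $s_j(x)=|x|^2-|x-\overline{x_{0,j}}|^2$. They are also linearly separable if the classes lie in pairwise disjoint closed balls, with centers $c_j$ and radii $r_j$; take $s_j(x)=|x|^2-|x-c_j|^2+r_j^2$.

\subsection{Definition of the DL network}
Let $\sigma(a)=\max\{0,a\}$, acting componentwise. A network of {\em width} $w$ and {\em depth} $L\geq1$ is the map $F:\R^M\to\R^Q$ given by $x^{(0)}=x$ and
\begin{align*}
x^{(\ell)}&=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\in\R^w,\qquad \ell=1,\dots,L,\\
F(x)&=W_{L+1}x^{(L)}+b_{L+1}.
\end{align*}
Thus the depth counts hidden layers. Narrower layers are included by adding neurons which vanish identically. The cost is
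\[
\Cost:=\Big(\sum_{j=1}^Q\frac1{N_j}\sum_{i=1}^{N_j}|F(x_{0,j,i})-y_j|^2\Big)^{1/2}.
\]
By $\inf_{w,L}\Cost$ we mean its infimum over all networks of width $w$ and depth $L$, with no restriction on the size or the rank of the weights.

If $M=w=Q$ and all $W_\ell$ are invertible, the hidden layers can be represented in the input space. Let $W^{(\ell)}=W_\ell\cdots W_1$ and $b^{(\ell)}=W_\ell b^{(\ell-1)}+b_\ell$, with $b^{(0)}=0$. The {\em truncation maps} of \cite{CE1} are
\[
\tau_{W,b}(x):=W^{-1}(\sigma(Wx+b)-b),\qquad
\tau:=\tau_{W^{(L)},b^{(L)}}\circ\cdots\circ\tau_{W^{(1)},b^{(1)}},
\]
and by \cite[Proposition 2.2]{CE1},
\begin{equation}\label{eq-tau}
x^{(L)}=W^{(L)}\tau(x)+b^{(L)}.
\end{equation}

All of our constructions end with the same two layers, which collapse all classes simultaneously.

\begin{proposition}\label{prop-collapse}
Let $w\geq Q$ and $d\geq0$. Assume that some $d$ hidden layers of width $w$ map $K_1,\dots,K_Q$ to sequentially separable sets, and let $L\geq d+2$. Then there are $W_L,b_L,W_{L+1},b_{L+1}$, and a nonempty open set $\cO$ of parameters $(W_\ell,b_\ell)_{\ell=1}^{L-1}$, such that for every point of $\cO$, all weight matrices have full rank and
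\begin{equation}\label{eq-exact}
F(x)=y_j\qquad\text{for all }x\in K_j,\quad j=1,\dots,Q.
\end{equation}
\end{proposition}

Our main theorem is the following.

\begin{theorem}\label{thm-main}
Let $M\geq1$ and $w=Q$. Assume that either
\begin{enumerate}
\item[(a)] the training inputs are sequentially separable and $L\geq2$, or
\item[(b)] the training inputs are linearly separable and
\[
L\geq\min\big\{Q,\;2\lceil\log_2\log_2Q\rceil+6\big\}.
\]
\end{enumerate}
Then the conclusion of Proposition \ref{prop-collapse} holds. In particular, the global minimum $\Cost=0$ is attained with weight matrices of full rank, and is degenerate.

If $M=Q$, then $\cO$ can be chosen so that $\tau$ maps each $K_j$ to a single point $p_j$, and $P:=[p_1\cdots p_Q]$ is invertible. The terminal layer may then be replaced by one for which $F=YP^{-1}\tau$. This network also has zero cost, and
\begin{equation}\label{eq-match}
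|F(x)-y_j|=|YP^{-1}(\tau(x)-p_j)|\qquad\text{for all }x\in\R^Q.
\end{equation}
\end{theorem}

Thus the minimizers keep the geometric features of \cite[Theorem 2.3]{CE1}. The classes are truncated to linearly independent points, and an input is matched to an output by finding the nearest $p_j$ in the metric \eqref{eq-match}. For $M=Q$, the family $\cO$ has dimension $(L-1)Q(Q+1)$. The hidden layers are built from the separating functions and their margins, and the class means play no role.

The depth in (a) is optimal. The depth in (b) is optimal up to a factor $2+o(1)$ as $Q\to\infty$.

\begin{theorem}\label{thm-lower}
Let $M=Q$.
\begin{enumerate}
\item[(a)] Assume that each class has more than $Q2^Q$ points, any $Q+1$ of which are affinely independent. Then no network with $w=Q$, $L=1$ and $W_1$ invertible has zero cost. If $Q\geq3$, the same holds for arbitrary $W_1$.
\item[(b)] Assume that
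\begin{equation}\label{eq-lower}
(1+2w/Q)^{2^L}<1+2w.
\end{equation}
Then there are linearly separable training inputs with $\inf_{w,L}\Cost>0$. They can be chosen so that the class means are linearly independent, and every input is strictly closest to its own class mean.
\end{enumerate}
\end{theorem}

Data as in (a) occur under the hypotheses of \cite{CE1}: take class means $e_j$ and $\delta$ small. For $w=Q$, condition \eqref{eq-lower} reads $L<\log_2\log_3(2Q+1)$, and the right side exceeds $\log_2\log_2Q-1$. The order $\log\log Q$ remains necessary whenever $w=O(Q)$.

For pairwise separable inputs, the answer depends sharply on the width.

\begin{theorem}\label{thm-pair}
Let $M=Q$.
\begin{enumerate}
\item[(a)] Let $w=Q+1$ and $L\geq Q^2+Q+2$, or let $w=2Q$ and $L\geq Q$. Then the conclusion of Proposition \ref{prop-collapse} holds for all pairwise separable training inputs.
\item[(b)] Let $w=Q\geq5$. Then for every $L$, there are pairwise separable training inputs with $\inf_{w,L}\Cost>0$.
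\item[(c)] Let $w\geq Q$ and $Lw(w+1)<\frac12Q(Q-1)^2$. Then there are pairwise separable training inputs with $\inf_{w,L}\Cost>0$.
\end{enumerate}
\end{theorem}

At width $2Q$, the least sufficient depth therefore lies between $(Q-1)^2/(8Q+4)$ and $Q$. The inputs in (b) and (c) come from an arbitrarily small perturbation of the decision regions of a linear classifier.

We do not determine the leading constant in the depth for linearly separable inputs, nor whether Theorem \ref{thm-pair}(b) holds for $Q=4$. It fails for $Q\leq3$; see Section \ref{ssec-pair-upper}. Our lower bounds assert that the infimum of the cost is positive, but do not estimate it. See \cite{DSV} for related approximations with small positive error at constant depth.

\section{Proof of Proposition \ref{prop-collapse}}

Let $K_j'$ be the image of $K_j$ under the given $d$ layers. Relabel the classes so that $h_1,\dots,h_{Q-1}$ separate these compact sets sequentially.

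For large $C$, a further layer with neurons $\sigma(h_j+C)$ acts affinely on $\bigcup_jK_j'$, and its coordinates minus $C$ again separate the classes sequentially. We may therefore increase $d$, and assume $d=L-2$. After rescaling, we may also assume $h_j>1$ on $K_j'$.

Write $a(x):=W_{L-1}x^{(L-2)}+b_{L-1}$. Consider the parameters of the first $L-1$ layers for which, for all $j$ and all $x\in K_j$,
\begin{equation}\label{eq-open}
a_i(x)<0\quad\text{if }i<j\text{ or }i\geq Q,
\qquad\quad a_j(x)>1\quad\text{if }j<Q.
\end{equation}
They form an open set, because the $K_j$ are compact. This set is nonempty: use the given layers, followed by $a_i=h_i(x^{(L-2)})$ for $i<Q$ and $a_i=-1$ for $i\geq Q$. Let $\cO$ be its dense open subset on which all weight matrices have full rank.

We define the last hidden layer by
\begin{equation}\label{eq-last}
x^{(L)}_k:=
\begin{cases}
\sigma\big(1-\sum_{i\leq k}x_i^{(L-1)}\big)&\text{if }k<Q,\\[2pt]
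\sigma\big(1-x_k^{(L-1)}\big)&\text{if }k\geq Q.
\end{cases}
\end{equation}
Here $b_L=u_w$, and $W_L$ is triangular with diagonal entries $-1$, hence invertible.

Let $x\in K_j$. By \eqref{eq-open}, the quantity subtracted from $1$ in \eqref{eq-last} vanishes if $k<j$ or $k\geq Q$, and exceeds $1$ if $j\leq k<Q$. Therefore,
\begin{equation}\label{eq-zj}
x^{(L)}=z_j:=\sum_{k<j}e_k+\sum_{k\geq Q}e_k.
\end{equation}
The terminal layer
\[
F(x):=y_1\,x_Q^{(L)}+\sum_{k<Q}(y_{k+1}-y_k)\,x_k^{(L)}
\]
has rank $Q$ and sends $z_j$ to $y_j$. This proves \eqref{eq-exact}. \qed

\section{Proof of Theorem \ref{thm-main}}

Case (a) is Proposition \ref{prop-collapse} with $d=0$.

In case (b), we apply one increasing affine function to all the $s_j$, so that $s(x):=(s_1(x),\dots,s_Q(x))$ lies in $[0,1]^Q$ for $x\in\bigcup_jK_j$. By compactness, there is $\gamma>0$ such that
\begin{equation}\label{eq-margin}
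s_j\geq s_k+\gamma\quad\text{on }K_j,\qquad k\neq j.
\end{equation}
We will locate the largest score with a network that has only as many neurons per layer as there are scores. There is no margin between the losing scores, and the following definition allows for this.

\begin{definition}
An {\em $n$-selector of depth $d$} is a ReLU network with input $s\in\R^n$, with $d$ hidden layers of width $n$, and with two outputs $v,\iota$ that are affine in the last hidden layer, such that for all $s\in[0,1]^n$:
\begin{enumerate}
\item[(i)] $0\leq v\leq\max_is_i$ and $0\leq\iota\leq n$;
\item[(ii)] if $s_j\geq s_k+\gamma$ for all $k\neq j$, then $v=s_j$ and $\iota=j$.
\end{enumerate}
\end{definition}

Hidden layers are nonnegative, so the depth of a selector can be increased by appending identity layers. Let $G_t:=2^{2^t+1}$, so that $G_0=4$ and $G_{t+1}=G_t^2/2$. We prove by induction in $t\geq0$ that
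\begin{equation}\label{eq-ind}
\text{for every }1\leq n\leq G_t,\text{ there is an $n$-selector of depth }2t+4.
\end{equation}

\subsection{Induction base $t=0$}
The base case follows from the next lemma.

\begin{lemma}\label{lm-chain}
For every $n\geq1$, there is an $n$-selector of depth $n$.
\end{lemma}

\begin{proof}
Let $m_i:=\max\{s_1,\dots,s_i\}$, and for $i\geq2$, let
\[
r_i:=m_i-m_{i-1}=\sigma(s_i-m_{i-1}).
\]
For $0\leq\ell\leq n-1$, consider the vector
\begin{equation}\label{eq-chain}
(s_1,r_2,\dots,r_{\ell+1},s_{\ell+2},\dots,s_n)\in\R^n.
\end{equation}
For $\ell=0$, it is the input. All entries are nonnegative, and $m_\ell=s_1+r_2+\dots+r_\ell$. Hence one layer of width $n$ takes the vector with index $\ell-1$ to the one with index $\ell$.

The $n$-th layer consists of $m_n$ and the numbers
\[
\beta_k:=\sigma\Big(1-\frac1\gamma\sum_{i\geq k}r_i\Big)\in[0,1],\qquad k=2,\dots,n.
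\]
Set $v:=m_n$ and $\iota:=n-\sum_k\beta_k$. Then (i) holds. In the situation of (ii), the sum $\sum_{i\geq k}r_i=m_n-m_{k-1}$ is at least $\gamma$ for $k\leq j$, and is zero for $k>j$. Thus $\sum_k\beta_k=n-j$, and (ii) follows.
\end{proof}

\subsection{The induction step $t\to t+1$}
A selector compresses a block of scores to two numbers. The neurons freed in this way can compare all pairs of blocks.

\begin{lemma}\label{lm-merge}
Let $n=n_1+\dots+n_k\geq k(k+1)$. If there are $n_a$-selectors of depth $d$ for $a=1,\dots,k$, then there is an $n$-selector of depth $d+2$.
\end{lemma}

\begin{proof}
Run the given selectors in parallel on consecutive blocks of coordinates. This takes $d$ layers of width $n$. Denote their outputs by $v_a,\iota_a$, where we add $n_1+\dots+n_{a-1}$ to the second output of the $a$-th selector. Then $v_a\in[0,1]$ and $\iota_a\in[0,n]$.

Layer $d+1$ consists of the $2k+k(k-1)\leq n$ neurons
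\[
v_a,\qquad\iota_a,\qquad c_{ab}:=\sigma(v_b-v_a+\gamma)\quad(a\neq b).
\]
Let $T_a:=\gamma^{-1}\sum_{b\neq a}c_{ab}\geq0$. Layer $d+2$ consists of the $2k$ summands in
\[
v:=\sum_a\sigma(v_a-T_a),\qquad\iota:=\sum_a\sigma(\iota_a-nT_a).
\]
If $v_b\geq v_a$ for some $b\neq a$, then $T_a\geq1$, and both summands with index $a$ vanish. So at most one index contributes, which gives (i).

In the situation of (ii), let $j$ lie in block $a$. Then $v_a=s_j$ and $\iota_a=j$. For $b\neq a$, property (i) of the $b$-th selector gives $v_b\leq s_j-\gamma$. Hence $T_a=0$, no other index contributes, and $(v,\iota)=(s_j,j)$.
\end{proof}

Assume \eqref{eq-ind} for $t$, and let $G_t<n\leq G_t^2/2$. If $n=5$, Lemma \ref{lm-chain} gives depth $5\leq2t+6$. Otherwise $n\geq6$. We split the coordinates into $k:=\lceil n/G_t\rceil$ nonempty blocks of size at most $G_t$, and note that $2\leq k\leq G_t/2$. If $k=2$, then $n\geq6=k(k+1)$. If $k\geq3$, then
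\[
n>(k-1)G_t\geq2k(k-1)\geq k(k+1).
\]
Lemma \ref{lm-merge} now gives an $n$-selector of depth $2t+6$. This completes the induction.

\subsection{Conclusion of the proof}
Let $t=\lceil\log_2\log_2Q\rceil$, so that $Q\leq G_t$. Take a $Q$-selector of depth $2t+4$, and absorb the affine map $x\mapsto s(x)$ into its first layer. By \eqref{eq-margin}, $\iota=j$ on $K_j$. The affine functions $j+\frac12-\iota$ therefore separate the images of the classes sequentially. Proposition \ref{prop-collapse} applies for all $L\geq2t+6$.

Next, we treat $L\geq Q$. For $Q=2$, this is case (a). For $Q\geq3$, the first $Q-2$ layers of \eqref{eq-chain} produce $(s_1,r_2,\dots,r_{Q-1},s_Q)$. The function $s_Q-m_{Q-1}$ is affine in this vector. It is positive on $K_Q$ and negative on all other classes. For $2\leq j\leq Q-1$, the function $r_j-\gamma/2$ is positive on $K_j$, and negative on $K_k$ for $k<j$. Hence the images are sequentially separable in the order $Q,Q-1,\dots,1$, and Proposition \ref{prop-collapse} applies with $d=Q-2$.

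Finally, let $M=Q$. By \eqref{eq-tau} and \eqref{eq-zj}, $\tau$ maps $K_j$ to
\[
p_j=(W^{(L)})^{-1}(z_j-b^{(L)}).
\]
The $z_j$ are affinely independent, with affine hull $\{x_Q=1\}$. So the $p_j$ are linearly independent if $b^{(L)}_Q\neq1$. By \eqref{eq-last}, $b^{(L)}_Q=1-b^{(L-1)}_Q$. The condition $b^{(L-1)}_Q\neq0$ is open, and it is dense, as one sees by varying $b_{L-1}$. We add it to the definition of $\cO$.

The terminal layer $W_{L+1}=YP^{-1}(W^{(L)})^{-1}$, $b_{L+1}=-W_{L+1}b^{(L)}$ then gives $F=YP^{-1}\tau$. Since $y_j=YP^{-1}p_j$, we obtain \eqref{eq-match} and zero cost. \qed

\section{Proof of Theorem \ref{thm-lower}}

\subsection{One hidden layer}
We first prove (a). Suppose that the cost vanishes. Call a neuron active at $x$ if the corresponding entry of $W_1x+b_1$ is positive. There are at most $2^Q$ sets of active neurons, so $Q+1$ points of the $j$-th class share the same set. Let $D_j$ be the diagonal projection onto it. These points are affinely independent, and hence
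\[
W_2D_jW_1=0,\qquad W_2D_jb_1+b_2=y_j.
\]
If $W_1$ is invertible, then $W_2D_j=0$, and $y_j=b_2$ for all $j$. This is impossible.

For general $W_1$, the second identity shows that the $D_j$ are distinct, and that $W_2$ has rank at least $Q-1$. Thus $\ker W_2\subset\R\nu$ for some vector $\nu$. All columns of $D_jW_1$ are multiples of $\nu$, so the set of nonzero rows of $D_jW_1$ is either empty or the support of $\nu$. This set determines $D_j$, because a neuron whose row in $W_1$ vanishes is active either everywhere or nowhere. Hence $Q\leq2$, which proves (a).

\subsection{Limits of networks}\label{ssec-limit}
The following argument is used for all remaining lower bounds. Let $C_1,\dots,C_Q\subset\R^Q$ be nonempty, bounded, pairwise disjoint open sets. For large $n$, the finite sets
\begin{equation}\label{eq-grid}
C_j\cap2^{-n}\Z^Q,\qquad j=1,\dots,Q,
\end{equation}
are nonempty, and we use them as classes of training inputs. Fix $w$ and $L$, and {\em assume that $\inf_{w,L}\Cost=0$ for all large $n$}. Then there are networks $F_n$ of width $w$ and depth $L$ with
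\begin{equation}\label{eq-approx}
|F_n-y_j|\leq1/n\quad\text{on }C_j\cap2^{-n}\Z^Q.
\end{equation}
In each application, we will derive a contradiction from this assumption.

A {\em pattern} is a sequence $\alpha=(\alpha_1,\dots,\alpha_L)$ of vectors in $\{0,1\}^w$. Replace $\sigma$ in the $r$-th layer of $F_n$ by $\diag(\alpha_r)$, for every $r$. The argument of the $i$-th neuron in layer $\ell$ then becomes an affine function $A^n_{\alpha,\ell,i}$ on $\R^Q$. It depends on $\alpha$ only through $\alpha_1,\dots,\alpha_{\ell-1}$. Its coefficients are polynomials over $\Z$ in the weights and biases of the hidden layers.

There are finitely many triples $(\alpha,\ell,i)$. After passing to a subsequence, each of them satisfies one of two alternatives:
\begin{itemize}
\item $A^n_{\alpha,\ell,i}\equiv0$ for all $n$. In this case we set $A_{\alpha,\ell,i}:=0$.
\item $A^n_{\alpha,\ell,i}/\|A^n_{\alpha,\ell,i}\|$ converges to a nonzero affine function $A_{\alpha,\ell,i}$.
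\end{itemize}
Here $\|\cdot\|$ is the Euclidean norm of all coefficients, including the constant term. Let $\cH$ be the union of the zero sets of the nonzero $A_{\alpha,\ell,i}$. It is a finite union of hyperplanes.

An open ball $U$ is called {\em $\ell$-stable with pattern $\alpha$} if, for all large $n$, all inputs in $U$, and all $r\leq\ell$, the map $\sigma$ acts as $\diag(\alpha_r)$ in the $r$-th layer of $F_n$. Every ball is $0$-stable.

\begin{lemma}\label{lm-stable}
Under the above assumption, the following hold.
\begin{enumerate}
\item[(i)] Let $U$ be $\ell$-stable with pattern $\alpha$, where $\ell<L$. Let $p\in U$ be a point at which none of the nonzero functions $A_{\alpha,\ell+1,i}$ vanishes. Then some ball in $U$ centered at $p$ is $(\ell+1)$-stable. Its pattern extends $\alpha_1,\dots,\alpha_\ell$, and has entry $1$ in position $(\ell+1,i)$ exactly if $A_{\alpha,\ell+1,i}(p)\geq0$.
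\item[(ii)] Every point outside $\cH$ is the center of an $L$-stable ball.
\item[(iii)] If an $L$-stable ball $U$ meets $C_j$, then $F_n\to y_j$ uniformly on $U$. In particular, $U$ meets at most one of the sets $C_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $U$, the arguments of the neurons in layer $\ell+1$ equal $A^n_{\alpha,\ell+1,i}$ for large $n$. The normalized functions converge uniformly on bounded sets. So on a small fixed ball about $p$, and for large $n$, each argument either vanishes identically or has the sign of $A_{\alpha,\ell+1,i}(p)$. This proves (i), and (ii) follows by applying (i) $L$ times.

In (iii), $F_n$ is affine on $U$ for large $n$. The open set $U\cap C_j$ contains $Q+1$ affinely independent dyadic points. By \eqref{eq-approx}, $F_n\to y_j$ at these points, and hence uniformly on $U$.
\end{proof}

\subsection{Conclusion of the proof}
To prove (b), we take
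\[
C_j:=\{x\in(0,1)^Q\,|\,x_j>x_k\text{ for all }k\neq j\}.
\]
The classes \eqref{eq-grid} are linearly separable. By permutation symmetry, their means are $ae_j+cu_Q$, with $a,c>0$ independent of $j$. These vectors are linearly independent and have equal norms. The one nearest to $x$ therefore corresponds to the largest coordinate of $x$. It remains to refute the assumption of Section \ref{ssec-limit}.

We use Tur\'an's theorem \cite{Tur} in the following form: a graph with $m$ vertices and at most $w$ edges has an independent set of size at least $m^2/(m+2w)$.

For nonempty $S\subset\{1,\dots,Q\}$, let
\begin{align*}
V_S&:=\{x\in\R^Q\,|\,x_i=x_{i'}\text{ for all }i,i'\in S\},\\
E_S&:=\{x\in V_S\cap(0,1)^Q\,|\,x_i>x_k\text{ for all }i\in S,\ k\notin S\}.
\end{align*}
Then $E_S$ is relatively open in $V_S$, and $E_{\{j\}}=C_j$. If $\emptyset\neq S'\subset S$, then every ball centered in $E_S$ meets $E_{S'}$; it suffices to lower the coordinates in $S\setminus S'$ slightly.

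We claim that for $\ell=0,\dots,L$, there are a nonempty set $S_\ell$ and an $\ell$-stable ball $U_\ell$ centered in $E_{S_\ell}$ such that
\begin{equation}\label{eq-turan}
1+\frac{2w}{|S_\ell|}\leq\Big(1+\frac{2w}Q\Big)^{2^\ell}.
\end{equation}
For $\ell=0$, take $S_0=\{1,\dots,Q\}$ and any ball about $\frac12u_Q$.

Suppose that the claim holds for some $\ell<L$, with pattern $\alpha$. Write $m=|S_\ell|$ and $A_i=A_{\alpha,\ell+1,i}$. Whenever $A_i$ has nonzero coefficients at two or more variables with indices in $S_\ell$, we choose two of these indices and join them by an edge. The resulting graph on $S_\ell$ has at most $w$ edges. Let $S_{\ell+1}$ be an independent set of size at least $m^2/(m+2w)$. Then
\[
1+\frac{2w}{|S_{\ell+1}|}\leq1+\frac{2w}m+\frac{4w^2}{m^2}\leq\Big(1+\frac{2w}m\Big)^2,
\]
which gives \eqref{eq-turan} for $\ell+1$.

No nonzero $A_i$ vanishes identically on $V_{S_{\ell+1}}$. Otherwise, its constant term would be zero, and its coefficients would be supported in $S_{\ell+1}$ and have sum zero. At least two of them would be nonzero, and the edge chosen for $A_i$ would lie in $S_{\ell+1}$.

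Hence the nonempty, relatively open subset $U_\ell\cap E_{S_{\ell+1}}$ of $V_{S_{\ell+1}}$ contains a point at which no nonzero $A_i$ vanishes. Lemma \ref{lm-stable}(i) provides $U_{\ell+1}$, and the claim is proved.

By \eqref{eq-lower} and \eqref{eq-turan}, $|S_L|\geq2$. The ball $U_L$ meets $C_j$ for every $j\in S_L$, contradicting Lemma \ref{lm-stable}(iii). \qed

\section{Proof of Theorem \ref{thm-pair}}

\subsection{Construction of minimizers}\label{ssec-pair-upper}
We prove (a). Rescale the separating functions so that $h_{jk}\geq1$ on $K_j$ for all $j\neq k$. On compact sets, one neuron can carry any affine function $g$ of the preceding layer, since $g=\sigma(g+C)-C$ for large $C$. Affine maps between layers are absorbed into the weights and biases.

Let $w=2Q$. For $Q=2$, the classes are already sequentially separable, so let $Q\geq3$. Set
\[
T_j:=\sum_{k>j}\sigma(-h_{jk}),\qquad\beta_j:=\sigma(1-T_j).
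\]
Then $T_j=0$ on $K_j$, and $T_j\geq1$ on $K_k$ for $k>j$. For $\ell=1,\dots,Q-2$, let layer $\ell$ hold the input $x$, the $Q-\ell$ summands of $T_\ell$, and $\beta_1,\dots,\beta_{\ell-1}$. These are $2Q-1$ neurons, each computable from the preceding layer. The functions
\[
\beta_1-\tfrac12,\quad\dots,\quad\beta_{Q-3}-\tfrac12,\quad\tfrac12-T_{Q-2},\quad h_{Q-1,Q}
\]
are affine in layer $Q-2$, and separate the classes sequentially. Proposition \ref{prop-collapse} applies with $d=Q-2$.

If $Q\leq3$, the summands of all the $T_j$ fit into a single layer of width $Q$, and the functions $\frac12-T_j$ separate sequentially. So in this case, depth $3$ suffices at width $Q$.

Now let $w=Q+1$. We work with a state $(x,t)\in\R^Q\times\R$. Because $\max\{a,g\}=g+\sigma(a-g)$, one layer can keep $x$ and replace $t$ by $\max\{t,g(x)\}$, for any affine $g$; compare \cite{HS}. Likewise, one layer can keep $t$ and replace $x$ by its componentwise maximum or minimum with an affine function of $t$.

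Choose points $p_j\in K_j$, and let $R$ be the diameter of $\bigcup_jK_j$. Fix $j$. Starting from $t=0$, we use $Q-1$ layers to compute
\[
t=\max\big\{0,\max_{k\neq j}(-h_{jk}(x))\big\}.
\]
This is zero on $K_j$, and at least $1$ on every other class. Two more layers perform
\[
x\mapsto\min\big\{\max\{x,\,p_j-Rt\,u_Q\},\;p_j+Rt\,u_Q\big\}.
\]
These $Q+1$ layers send $K_j$ to $p_j\in K_j$, and fix every point of the other $K_k$. Applying them for $j=1,\dots,Q$ reduces the classes to $Q$ distinct points. Distinct points are sequentially separable, by successive removal of extreme points of their convex hull. Proposition \ref{prop-collapse} applies with $d=Q(Q+1)$, which proves (a).

\subsection{Choice of the training inputs}
For a family $h=(h_{jk})_{j<k}$ of nonzero linear forms on $\R^Q$, set $h_{kj}:=-h_{jk}$, and define the cones
\begin{align*}
\Gamma_j&:=\{x\,|\,h_{jk}(x)>0\text{ for all }k\neq j\},\\
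I_{jk}&:=\{x\,|\,h_{jk}(x)=0,\text{ and }h_{jl}(x),h_{kl}(x)>0\text{ for all }l\neq j,k\}.
\end{align*}
The interface $I_{jk}$ is relatively open in $\ker h_{jk}$. Near each of its points, $\Gamma_j$ coincides with $\{h_{jk}>0\}$, and $\Gamma_k$ with $\{h_{jk}<0\}$.

\begin{lemma}\label{lm-cones}
Arbitrarily close to $h^0_{jk}(x):=x_j-x_k$, there is a family $h$ with the following properties.
\begin{enumerate}
\item[(i)] The coefficients of the $h_{jk}$, $j<k$, are algebraically independent over $\QQ$.
\item[(ii)] Every $I_{jk}$ is nonempty.
\item[(iii)] If $Q\geq5$, then for every linear form $\varphi\neq0$ and every vector $v\neq0$, there are $j\neq k$ such that $h_{jk}(v)\neq0$ and $I_{jk}$ meets $\{\varphi<0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the following property of $h$:
\begin{itemize}
\item[$(*)$] For every $\varphi\neq0$, there is an index $m$ such that $I_{jk}$ meets $\{\varphi<0\}$ whenever $m\notin\{j,k\}$.
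\end{itemize}
The interfaces of $h^0$ are $I^0_{jk}=\{x_j=x_k>x_l\text{ for all }l\neq j,k\}$, and they are nonempty. Given $\varphi(x)=\sum_i\varphi_ix_i$, let $\varphi_m$ be its largest coefficient. If $m\notin\{j,k\}$, the closure of $I^0_{jk}$ contains $\pm u_Q$ and $-e_m$. So $\varphi\geq0$ on $I^0_{jk}$ would imply $\sum_i\varphi_i=0$ and $\varphi_m\leq0$, and thus $\varphi=0$. Hence $h^0$ satisfies (ii) and $(*)$.

Both properties persist near $h^0$. For $x\in I^0_{jk}$, the orthogonal projection $x(h)$ of $x$ onto $\ker h_{jk}$ is continuous in $h$, and lies in $I_{jk}$ for $h$ near $h^0$. This gives (ii). Given a unit form $\varphi_0$, choose $m$ as above, and points $x_{jk}\in I^0_{jk}$ with $\varphi_0(x_{jk})<0$ for $m\notin\{j,k\}$. Then $\varphi(x_{jk}(h))<0$ for all $(\varphi,h)$ near $(\varphi_0,h^0)$. By compactness of the unit sphere, $(*)$ holds on a neighborhood of $h^0$.

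Property (i) fails only on a null set, so we can choose $h$ satisfying (i), (ii) and $(*)$. Let $Q\geq5$, and given $\varphi$, take $m$ from $(*)$. There are $\binom{Q-1}2\geq Q$ forms $h_{jk}$ with $j<k$ and $m\notin\{j,k\}$. By (i), any $Q$ of them are linearly independent. So they cannot all vanish at $v$, which proves (iii).
\end{proof}

Fix such an $h$, and let $C_j:=\Gamma_j\cap B_1(0)$. These sets are open, disjoint and nonempty, and each has the origin in its closure. The classes \eqref{eq-grid} are pairwise separable. To prove (b) and (c), we make the assumption of Section \ref{ssec-limit} and derive a contradiction.

\subsection{Networks of width $Q$}
Let $w=Q\geq5$. We show that for every $\ell\leq L$, some ball $U_\ell\subset B_1(0)$ centered at the origin is $\ell$-stable with the pattern $\alpha$ whose entries all equal $1$. Since $U_L$ meets every $C_j$, this contradicts Lemma \ref{lm-stable}(iii) and proves (b).

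Take $U_0=B_1(0)$. Given $U_\ell$ with $\ell<L$, write $A_i^n=A^n_{\alpha,\ell+1,i}$ and $A_i=A_{\alpha,\ell+1,i}$. By Lemma \ref{lm-stable}(i), it suffices to prove that $A_i(0)>0$ whenever $A_i\neq0$.

Suppose instead that $A_i\neq0$ and $A_i(0)\leq0$. Then $A_i<0$ on $\{\varphi<0\}$ for some linear form $\varphi\neq0$. Indeed, we can take the linear part of $A_i$ if it is nonzero, and any $\varphi\neq0$ otherwise.

Layer $\ell+1$ has only $Q-1$ other neurons. Hence there is a unit vector $v_n\in\R^Q$ annihilated by the linear parts of all $A^n_{i'}$, $i'\neq i$. Along a subsequence, $v_n\to v$ with $|v|=1$. By Lemma \ref{lm-cones}(iii), there are $j\neq k$ with $h_{jk}(v)\neq0$, and a point $q\in I_{jk}$ with $\varphi(q)<0$. After exchanging $j$ and $k$ if necessary, and rescaling $q$, we have $h_{jk}(v)>0$ and $q\in U_\ell$.

Let $B$ be an open ball about $q$ with closure in $U_\ell\cap\{\varphi<0\}$, and so small that
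\[
B\cap C_j=B\cap\{h_{jk}>0\},\qquad B\cap C_k=B\cap\{h_{jk}<0\}.
\]
For large $n$, the $i$-th neuron of layer $\ell+1$ vanishes on $B$, while the other neurons are constant in the direction $v_n$. Therefore,
\begin{equation}\label{eq-fiber}
F_n(x)=F_n(x+tv_n)\qquad\text{whenever }x,\ x+tv_n\in B.
\end{equation}

Fix a small $t>0$. The set of $x\in B\cap C_k$ with $x+tv\in B\cap C_j$ is open, and it contains $q-\frac t2v$. We choose $x$ in this set such that neither $x$ nor $x+tv$ lies in $\cH$. By Lemma \ref{lm-stable}(ii) and (iii), $F_n(x)\to y_k$, while $F_n\to y_j$ uniformly near $x+tv$. In particular, $F_n(x+tv_n)\to y_j$. This contradicts \eqref{eq-fiber}, and completes the proof of (b).

\subsection{Conclusion of the proof}
It remains to prove (c). Every ball centered in $I_{jk}\cap B_1(0)$ meets both $C_j$ and $C_k$. By Lemma \ref{lm-stable}(ii) and (iii), it follows that $I_{jk}\cap B_1(0)\subset\cH$. This set is nonempty and relatively open in $\ker h_{jk}$, so $\ker h_{jk}$ is one of the hyperplanes forming $\cH$. Thus, for each $j<k$, some limit function $A_{\alpha,\ell,i}$ is a nonzero multiple of $h_{jk}$.

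Let $\theta$ be the list of weights and biases of the hidden layers, and $\theta_n$ its value for $F_n$. Since $w\geq Q$, it has at most $Lw(w+1)$ entries. Let $P_{jk,r}\in\Z[\theta]$ be the polynomial giving the coefficient of $x_r$ in the function $A^n_{\alpha,\ell,i}$ just selected. Write $h_{jk}(x)=\sum_rh_{jk,r}x_r$. As $h_{jk,1}\neq0$, we have $P_{jk,1}(\theta_n)\neq0$ for large $n$, and
\begin{equation}\label{eq-ratios}
\frac{P_{jk,r}(\theta_n)}{P_{jk,1}(\theta_n)}\longrightarrow\frac{h_{jk,r}}{h_{jk,1}},
\qquad j<k,\quad r=2,\dots,Q.
\end{equation}
The number of rational functions $P_{jk,r}/P_{jk,1}$ occurring here is $\frac12Q(Q-1)^2$. By hypothesis, this exceeds the transcendence degree of $\QQ(\theta)$ over $\QQ$. So these functions satisfy a nontrivial polynomial relation with rational coefficients.

By \eqref{eq-ratios}, the numbers $h_{jk,r}/h_{jk,1}$ satisfy the same relation. But they are algebraically independent by Lemma \ref{lm-cones}(i). This contradiction proves (c). \qed

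\end{document}
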